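# Noisy Task Allocation Without a Clock, and Its Optimal Start-Up Cost With One

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ ants that must divide themselves among $k$ tasks of unknown demands, with total demand $D\le n/2$. In each synchronous round an ant receives one bit per task, `lack` or `overload`. The bit is unreliable when the load is within a factor $1\pm\gamma$ of the demand, for a known $\gamma\le1/16$. Dornhaus, Lynch, Mallmann-Trenn, Pajak and Radeva obtained regret $O(nk/\gamma)+(5\gamma D+3)t$ over $t$ rounds, provided all ants agree on the parity of the round. They asked whether less synchronization suffices.

We show that no shared clock is needed. An automaton with $8k$ states that does not depend on $n$, started from arbitrary states, has regret $O((n+kd_{\max})/\gamma)+(2.5\gamma D+1)t$ with high probability, where $d_{\max}$ is the largest demand. This holds under sigmoid noise and against an adaptive adversary. As in the earlier analysis, each demand must be at least a large constant times $\log n/\gamma^2$.

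With a shared clock of period $O(1/\varepsilon)$, and demands at least a large constant times $\log n/(\varepsilon\gamma)^2$, a second algorithm has regret
$$O\!\left(\frac n\varepsilon\cdot\frac{\log k}{\log\log k}\right)+\big((1+\varepsilon)\gamma D+1\big)t .$$
Under adversarial noise, its rate matches a known lower bound up to the factor $1+\varepsilon$. We prove that for fixed $\varepsilon$ its additive term is optimal up to a constant factor, even among centralized algorithms with exact feedback.

## 1 Introduction

An ant colony keeps about the right number of workers on each of its tasks, although no ant knows what that number is. Cornejo, Dornhaus, Lynch and Nagpal [3] modeled this with binary feedback that tells each ant whether a task has too few or too many workers. Dornhaus, Lynch, Mallmann-Trenn, Pajak and Radeva [4] made the feedback noisy. In their model it can be trusted only outside a *grey zone* of relative width $\gamma$ around the demand. Performance is measured by *regret*, the absolute difference between demand and load, summed over tasks and rounds.

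The main result of [4] concerns Algorithm Ant, in which a few workers pause in every second round. The load then alternates between the two sides of the grey zone, where the answers are reliable. This requires the ants to agree on which rounds are the second ones. If half of them are out of step, the pauses cancel, the load can sit in the grey zone, and misleading answers can send a crowd of idle ants to a task that needs none. Whether less synchronization suffices is left open in [4, Section 6].

Can ants that share no clock, do not communicate and do not know the size of the colony still achieve small regret?

We show that they can. Algorithm Shift does not try to make the ants agree on a parity. An adversary may keep them in disagreement forever, but only while the load stays close to the demand. Once the load overshoots in one of two alternating rounds and is sufficiently smaller in the other, the oscillation sustains itself and the task stops attracting ants.

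We then ask what the best regret is when a clock is available. The bound of [4] has a start-up term $O(nk/\gamma)$, because each task may attract most of the colony once and then release it slowly. Algorithm Bisect reduces this to $O(n\log k/\log\log k)$ for fixed precision, with no dependence on $\gamma$. We prove a matching lower bound under adversarial noise.

| Algorithm | Shared clock | Start-up cost | Regret per round |
|---|---|---|---|
| Ant [4, Thm. 3.1] | period 2 | $O(nk/\gamma)$ | $5\gamma D+3$ |
| Precise Adversarial [4, Thm. 3.6] | period $O(1/\varepsilon)$ | not stated | $(1+\varepsilon)\gamma D+O(1)$ |
| **Shift** (Theorem 3.1) | none | $O((n+kd_{\max})/\gamma)$ | $2.5\gamma D+1$ |
| **Bisect** (Theorem 3.2) | period $O(1/\varepsilon)$ | $O\big(\frac n\varepsilon\frac{\log k}{\log\log k}\big)$ | $(1+\varepsilon)\gamma D+1$ |

Both new bounds require Assumptions 2.1. Rounds remain synchronous throughout: what Shift removes is agreement on the round number.

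### 1.1 Related work

The closest work is [4], and we know of no later improvement of its bounds. We take four ideas from it: straddling the grey zone with two samples, joining a task only after two `lack` answers, cutting time into intervals of length $n^4$, and sharpening sigmoid feedback by majority votes.

With exact feedback, the algorithm of [3] converges in time logarithmic in the colony size. Our use of core and temporary workers and of random halving in Bisect descends from it. Increasing the joining probability geometrically is the idea behind slow start in congestion control [7]. Radeva et al. [9] study how convergence time depends on the kind of feedback and on the number of spare workers. Su et al. [10] let the ants gossip.

Self-stabilizing clocks can be built from very short messages [1, 2] or from beeps [5]. These protocols need a communication channel, which our ants lack. Korman and Vacus [8] study self-stabilizing information spreading by agents that only observe each other's opinions. Our ants observe only the loads, through answers that an adversary may choose separately for each of them.

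## 2 Model

We use the model of [4].

### 2.1 Notation and Assumptions

Task $j\in[k]$ has demand $d^{(j)}$. Its load at time $t$ is $W_t^{(j)}$, and its deficit is $\Delta_t^{(j)}=d^{(j)}-W_t^{(j)}$. Let $D=\sum_jd^{(j)}$ and $d_{\max}=\max_jd^{(j)}$.

In round $t\ge1$, each ant receives an answer $F_t^{(j)}\in\{\texttt{lack},\texttt{overload}\}$ about each load $W_{t-1}^{(j)}$. It then uses private coins to update its state, and works on at most one task. The ants are identical and do not communicate. Their transition probabilities do not depend on $n$ or on the demands.

A *clock of period $\ell$* gives every ant the value $t\bmod\ell$. Apart from such a clock, all states at time $0$ are arbitrary. "W.h.p." means with probability $1-O(1/n)$.

**Assumptions 2.1.** *The parameter $\gamma\in(0,1/16]$ is at least the critical value $\gamma^*$ defined below, and $D\le n/2$. For a sufficiently large absolute constant $c_0$, every demand is at least $c_0\ln n/\gamma^2$. In results with a precision parameter $\varepsilon$, every demand is at least $c_0\ln n/(\varepsilon\gamma)^2$.*

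In [4] the condition on the demands is stated as $d^{(j)}=\Omega(\log n)$, and the proof of Claim 4.1 there uses it in the form $d^{(j)}\ge50000\log n/\gamma^2$.

### 2.2 Noisy feedback

**Sigmoid feedback.** Each answer is independently `lack` with probability $1/(1+e^{-\lambda\Delta})$, where $\Delta$ is the deficit and $\lambda>0$. The critical value $\gamma^*$ is the least number such that, for every $j$, a deficit of $\gamma^*d^{(j)}$ produces `overload` with probability at most $n^{-8}$.

**Adversarial feedback.** The answer is correct if $|\Delta|>\gamma^*d^{(j)}$. Otherwise an adversary chooses it, separately for each ant. The adversary knows the whole past, but not the coins that are yet to be tossed.

When the task is fixed, we drop the superscript and write $d_\pm=(1\pm\gamma)d$. Feedback about a load $W$ is *valid* if
$$\texttt{overload}\ \Rightarrow\ W\ge d_-,\qquad\qquad \texttt{lack}\ \Rightarrow\ W\le d_+ .$$
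Adversarial feedback is always valid. Sigmoid feedback is valid throughout $n^4$ rounds with probability at least $1-n^{-2}$. We therefore analyze $n^4$ rounds of valid feedback, and Lemma D.2 extends the bounds to both models and all horizons.

### 2.3 Regret metric

The regret is $R(t)=\sum_{u=1}^t\sum_j|\Delta_u^{(j)}|$. A single round contributes at most $2n$. In a bound of the form $R(t)\le B+\alpha t$, we call $B$ the *start-up cost*.

## 3 Results and Discussion

### 3.1 High-Level Overview

(i) Without a clock, both terms in the bound for Algorithm Ant can be improved (Theorem 3.1).

(ii) With a clock, the start-up cost drops to $O(n\log k/\log\log k)$ for fixed precision (Theorem 3.2 and Corollary 3.3).

(iii) Under adversarial noise, this start-up cost is necessary (Theorem 3.4).

Let $\rho$ be the least integer $\rho\ge2$ with $\rho^\rho\ge k$. For large $k$ we have $\rho=\Theta(\log k/\log\log k)$.

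### 3.2 Results for Both Noise Models

**Theorem 3.1.** *Under Assumptions 2.1, in either noise model, Algorithm Shift uses $8k$ states and no clock. From any initial states and for any fixed $t$, w.h.p.*
$$R(t)\le O\!\left(\frac{n+kd_{\max}}{\gamma}\right)+(2.5\gamma D+1)\,t .$$
*Moreover, in any fixed interval of at most $n^4$ rounds, w.h.p. each task $j$ satisfies $|\Delta^{(j)}|\le4\gamma d^{(j)}$ in all but $O\big((\log n+kd^{(j)}/n)/\gamma\big)$ rounds.*

The start-up cost is always $O(nk/\gamma)$, and it is $O(n/\gamma)$ when $d_{\max}=O(n/k)$. The corresponding statement for Algorithm Ant bounds the deficit by $5\gamma d^{(j)}+3$ outside $O(k\log n/\gamma)$ rounds.

**Theorem 3.2.** *Let $\varepsilon\in(0,1]$. Under Assumptions 2.1, in either noise model, Algorithm Bisect uses a clock of period $O(1/\varepsilon)$ and $O(k)$ further bits. From any initial states and for any fixed $t$, w.h.p.*
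$$R(t)\le O(\rho n/\varepsilon)+\big((1+\varepsilon)\gamma D+1\big)\,t .$$

### 3.3 Results for Sigmoid Noise

Majority votes give the rate of Algorithm Precise Sigmoid [4, Theorem 3.2] with the new start-up cost.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1]$ and let $n$ be large enough. Under Assumptions 2.1 and sigmoid noise, there is an algorithm with a clock of period $O(1/\varepsilon)$ and $O(k\log(2/\varepsilon))$ bits such that, from any initial states and for any fixed $t$, w.h.p. $R(t)\le O(\rho n/\varepsilon)+(\varepsilon\gamma D+1)t$.*

### 3.4 Results for Adversarial Noise

By [4, Theorem 3.5], every algorithm has worst-case expected regret at least $(1-o(1))\gamma^*Dt$ under adversarial noise. So for $\gamma=\gamma^*$, the coefficient of $\gamma D$ in Theorem 3.2 is optimal up to the factor $1+\varepsilon$. The next theorem deals with the start-up cost. *Exact* feedback answers `lack` if and only if the load is below the demand.

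**Theorem 3.4.** *Let $k\ge64$, let $T$ be the largest integer with $(64T^2)^T\le k$, and let $n$ be a multiple of $16Tk$. Consider any randomized centralized algorithm that starts with all ants idle and receives exact feedback. There are demands with $D\le n/2$, each at least $n/(16Tk)$, for which $R(T)\ge3nT/16$ with probability at least $1/2$.*

Here $T=\Theta(\rho)$. Exact feedback is a legal choice for the adversary, and for large $n$ these demands satisfy Assumptions 2.1. Since $5\gamma D\le5n/32$, every guarantee of the form $R(t)\le B+(5\gamma D+3)t$ w.h.p. must have $B\ge(n/32-3)T=\Omega(\rho n)$. For fixed $\varepsilon$, the optimal start-up cost with a clock is therefore $\Theta(n\log k/\log\log k)$.

## 4 Algorithm Shift - Theorem 3.1

The ants assigned to a task form its *team*. A member is either a *full-timer*, who works in every round, or a *half-timer*, who works in every second round. Recruits start as half-timers, so a large influx makes the load oscillate. Members occasionally revise their schedule using their last two answers.

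Let $\sigma=9\gamma/4$ and $\eta=\gamma/c_1$, where $c_1$ is a sufficiently large absolute constant.

> **Algorithm Shift** (see Theorem 3.1)
>
> **State:** a task $j$, a mode in {idle, full, on, off}, and a stored answer $s$.
>
> **In round $t$:**
> 1. Set $s'\leftarrow F_t^{(j)}$.
> 2. If the mode is idle: when $s=s'=$ `lack`, *join* the team by setting the mode to on.
> 3. Otherwise, change on to off or off to on. Then, with probability $\eta$, *revise* the mode according to $(s,s')$:
>    - (`overload`, `overload`): idle;
>    - (`lack`, `lack`): full;
>    - (`overload`, `lack`): on with probability $\sigma$, and full otherwise;
>    - (`lack`, `overload`): off with probability $\sigma$, and full otherwise.
> 4. If the mode is now idle, draw $j$ uniformly from $[k]$.
> 5. Set $s\leftarrow F_t^{(j)}$. Work on $j$ if the mode is full or on.

For the analysis, call the even and the odd times the two *shifts*. The two answers $s,s'$ concern different shifts. A revising member that is told `overload` about exactly one shift becomes a half-timer on that shift with probability $\sigma$, and a full-timer otherwise.

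Why does an oscillation persist? Suppose the shifts have sizes $a>d_+$ and $b$, and let $Z=(1-\sigma)a-b$. Every ant is told `overload` about the first shift. Whatever the adversary says about the second, a revising ant contributes zero to $Z$ in expectation afterwards. Hence $Z$ is multiplied by $1-\eta$ in expectation, and a nonnegative $Z$ never becomes significantly negative. Ants quit only when $b$ is at least about $d_-$, and then $Z\ge0$ keeps $a$ safely above $d_+$.

**Analysis.** Fix a task and consider times $0,\dots,n^4$ under valid feedback. Within the analysis, the constants in $O(\cdot)$ do not depend on $c_1$ or $c_0$. We choose $c_1$ large and then $c_0$ large. We use the following notation.

- $A_t$ is the size of the team at time $t$, and $e_t=\eta(A_t+d)$.
- $S_t^0$ and $S_t^1$ count the members scheduled for the even and the odd shift. Thus $W_t=S_t^{\,t\bmod2}$.
- $M_t$ and $m_t$ are the larger and the smaller of $S_t^0,S_t^1$. Thus $m_t\le M_t\le A_t\le2M_t$.
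- $N_t$ is the number of members that revise in round $t$.
- $\xi_t^\pi$ is the change in $S^\pi$ caused by the revisions of round $t$, minus its expectation given the past and the answers of round $t$.
- $Q_t$ is the number of idle ants that hold this task at time $t$.
- $I_t$ and $H_t$ count the idle ants and the half-timers in the whole colony.

The proofs of the following claims are in Appendix A.

**Claim 4.1.** *With probability $1-O(n^{-2})$, the following hold for all tasks and all times in the interval.*

*(a) $N_t\le\frac54\eta(A_{t-1}+d)$, and $N_{t-1},N_t,N_{t+1}$ are all $O(e_t)$.*

*(b) $\big|\sum_{u=s+1}^t(1-\eta)^{t-u}\xi_u^\pi\big|=O(e_t)$ for $s<t$ and $\pi\in\{0,1\}$.*

*(c) For $t\ge1$, $Q_t\le2n/k+d$ and $\sum_{u=2}^tQ_u\ge\frac1{2k}\sum_{u=2}^tI_u-d$.*

*(d) For $1\le t<n^4$, $\eta\sum_{u=2}^tH_u\le\sum_{u=2}^tI_u+\eta n(t-1)/5+2n$.*

From now on we assume this event. Let $h=(1+9\gamma/8)d$. The task *locks* at the first time $\tau\ge1$ at which $M_\tau>h$ and $m_\tau\le(1-\sigma)M_\tau$. This may never happen. Define
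$$G_t=\begin{cases}M_\tau(1-\eta)^{t-\tau}&t\ge\tau,\\0&\text{otherwise,}\end{cases}\qquad\qquad E_t=A_1(1-\eta)^{t-1}+G_t .$$

**Claim 4.2.** *No ant joins the team after time $\tau$. For all $t\ge1$,*
$$M_t\le h\qquad\text{or}\qquad(1-\sigma)M_t\le m_t+G_t+O(\eta M_t). \tag{1}$$
*In particular, $A_t=O(m_t+G_t+d)$.*

The next two claims bound the shifts from above and from below, whether or not the task has locked.

**Claim 4.3.** *For all $t\ge1$,*
$$m_t\le d_++O(\eta d+E_t),\qquad M_t\le(1+3.8\gamma)d+O(\eta d+E_t).$$
*Moreover, $\sum_tE_t=O((A_1+d+n/k)/\eta)$.*

Let $t_0$ be the first time $t\ge1$ with $A_t\ge d_-$, and let $\Gamma_t=d(1-\eta)^{\max\{t-t_0,0\}}$.

**Claim 4.4.** *For all $t\ge1$,*
$$m_t\ge(1-\sigma)d_--\Gamma_t-O(e_t),\qquad M_t+m_t\ge(2-\sigma)d_--2\Gamma_t-O(e_t).$$

The last claim says that the other tasks cannot starve this one, although they may recruit forever.

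**Claim 4.5.** $t_0=O\big((1+kd/n)/\eta\big)$.

## 5 Algorithm Bisect - Theorem 3.2

With a clock, a team can remove its surplus by halving instead of by slow decay. Its members are *core* members or *temps*. A temp leaves only after seeing that a sample of the other members already produces `overload`, so a team that is large enough stays large enough. Ants outside the teams raise their joining probabilities by a factor of at most $\rho$ at a time, which limits the total overshoot.

Let $\theta=1-3\gamma$, $\ell=\lceil c_2/\varepsilon\rceil$ and $\delta=\varepsilon\gamma/c_2$, where $c_2$ is a sufficiently large absolute constant. A *phase* has $\ell$ steps of one round each. The answer about a step arrives at the start of the next round and is acted on then.

> **Algorithm Bisect** (see Theorem 3.2)
>
> **State kept between phases:** the ant's team, if any, its rank (core or temp), a set $J\subseteq[k]$ and an integer $q\in[k]$.
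>
> **Step 1 (roll call).** All members work. Every ant records the set $\Lambda$ of tasks for which it is told `lack`.
>
> **Step 2 (audit).** Each core member works with probability $\theta^2$, and temps rest. A core member told `overload` is *demoted* to temp. A member that worked and is told `lack` is marked *in*. All other members are marked *undecided*.
>
> **Step 3 (trial).** Each temp becomes a *candidate* with probability $1/4$. Candidates rest, and every other member works with probability $\theta$. A candidate told `overload` leaves the team. A candidate told `lack` is *promoted* to core.
>
> **Steps 4 to $\ell$ (tuning).** Members marked in work, members marked *out* rest, and undecided members work with probability $1/2$. An undecided member that worked and is told `lack` is marked in. One that rested and is told `overload` is marked out.
>
> **End of the phase.** Every ant that belongs to no team makes an *attempt*:
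> - If $J\cap\Lambda=\emptyset$, it *resets*: $J\leftarrow\Lambda$ and $q\leftarrow k$.
> - Otherwise it sets $J\leftarrow J\cap\Lambda$, and then $q\leftarrow\max\{|J|,\lceil q/\rho\rceil\}$.
> - It joins at most one team, as a temp, choosing each task of $J$ with probability $1/q$.

**Analysis.** Consider $P$ complete phases, spanning at most $n^4$ rounds, under valid feedback. The constants in $O(\cdot)$ do not depend on $c_2$ or $c_0$. For a fixed task, let $A_p$ be the size of the team at the start of phase $p$, and let $V_p$ be the number of temps after its audit. The *weight* of an attempt on a task is the probability that it results in joining that task.

By Lemma D.1, the following hold with probability $1-O(n^{-2})$, and we assume them.

- Whenever $N$ members of a team toss coins of the same bias in a step, the number of successes is within $\delta(N+d)$ of its mean.
- For each task and each $p$, if the total weight on the task in phases $1,\dots,p$ is $\mu$, then the number of ants that join it in those phases is within $(\mu+d)/2$ of $\mu$.

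The proofs of the next three claims are in Appendix B.

**Claim 5.1.** *(a) If a member leaves a team, more than $d_+$ members remain.*

*(b) If a core member is told `lack` in an audit, then the core had size at most $1.7d$ before that audit.*

*(c) Only members that were core at the start of phase 1 are ever demoted, each at most once.*

*(d) At least $n/50$ ants make an attempt in every phase.*

**Claim 5.2.** *The total number of joins, over all tasks and phases, is $O(\rho n)$. Each task has $A_p<d_-$ in at most $250\rho$ phases.*

**Claim 5.3.** *If $A_p\ge d_-$, the regret of the task in phase $p$ is at most $\ell\gamma d+O(\gamma d+V_p+\ell\delta d)$.*

## 6 Conclusion and Open Problems

A shared clock is not needed for regret $O(\gamma D)$ per round. With a clock, and under adversarial noise, the rate is now known up to a factor $1+\varepsilon$ and the start-up cost up to a constant factor for fixed $\varepsilon$.

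We do not achieve both at once. It remains open whether an algorithm without a clock can reach the coefficient $1+\varepsilon$, or a start-up cost independent of $\gamma$. It is also open what can be done against an adaptive adversary when the ants act at different speeds.

## A Missing Proofs of Section 4 and Proof of Theorem 3.1

*Proof of Claim 4.1.* We apply Lemma D.1 a total of $O(n^9)$ times, with one martingale difference per ant and round. Let $x=20\ln n$. Assumptions 2.1 give $x\le\eta^2d$.

(a) With $\nu=1/4$ we get $N_t\le\frac54\eta A_{t-1}+4x$, which gives the first bound. Only revising members quit, so
$$A_t+d\ge(1-5\eta/4)(A_{t-1}+d). \tag{2}$$
The remaining bounds follow.

(b) Each member contributes to $\xi_u^\pi$ a term of absolute value at most $1$ and conditional variance at most $\eta$. By (2), the total conditional variance of the weighted sum is at most
$$\sum_{u\le t}(1-\eta)^{2(t-u)}\eta A_{u-1}\le\eta(A_t+d)\sum_{i\ge0}\frac{(1-\eta)^{2i}}{(1-5\eta/4)^{i+1}}=O(A_t+d).$$
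Here we used $(1-\eta)^2\le(1-\eta/2)(1-5\eta/4)$. Now take $\nu=\eta$.

(c) For $t\ge1$, each of the $I_t$ idle ants has just drawn its task uniformly. Take $\nu=1/2$.

(d) In round $u+1$, joins increase $H$ by at most $I_u$. Revisions change $H$ by at most $-\eta H_u+\sigma\eta n$ in expectation, with variance at most $\eta n$. Sum over $2\le u\le t$ and take $\nu=1/20$. The bound follows from $H_{t+1}-H_2\ge-n$, $\sigma+1/20\le1/5$ and $20x\le n$. ∎

We record how the answers relate to the shifts. For $t\ge1$, the two answers used in round $t+1$ concern $W_{t-1}$ and $W_t$. The recruits of round $t$ enter only shift $t\bmod2$, so
$$\big|W_{t-1}-S_t^{\,(t-1)\bmod2}\big|\le N_t. \tag{3}$$
Hence, for any ant that holds the task in round $t+1$,
$$\texttt{overload}\text{ about shift }\pi\Rightarrow S_t^\pi\ge d_--N_t,\qquad\texttt{lack}\text{ about shift }\pi\Rightarrow S_t^\pi\le d_++N_t. \tag{4}$$

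*Proof of Claim 4.2.* For $t<\tau$, statement (1) follows from the definition of $\tau$. Suppose $\tau$ is finite. Let $a$ be the shift that is larger at time $\tau$ and $b$ the other one, with sizes $a_t$ and $b_t$. Put $Z_t=(1-\sigma)a_t-b_t$, so that $0\le Z_\tau\le M_\tau$. We show by induction that $a_t=M_t>h$ for all $t\ge\tau$.

Assume this at times $\tau,\dots,t$. At each such time $u$ we have $N_u=O(\eta a_u)$, so $a_u-N_u>d_+$. By (4), all ants are told `overload` about shift $a$ in rounds $\tau+1,\dots,t+1$. In particular nobody joins.

A member that revises in one of these rounds does one of two things. It may quit, and then it contributes $0$ to $Z$. Otherwise it becomes a half-timer on $a$ with probability $\sigma$, contributing $1-\sigma$, and a full-timer with probability $1-\sigma$, contributing $-\sigma$. In both cases its expected new contribution is $0$. Therefore
$$Z_u=(1-\eta)Z_{u-1}+(1-\sigma)\xi_u^a-\xi_u^b ,$$
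and Claim 4.1(b) gives
$$\big|Z_u-(1-\eta)^{u-\tau}Z_\tau\big|=O(e_u)\qquad(\tau\le u\le t+1). \tag{5}$$
We have $e_u\le\eta(a_u+b_u+d)$ and $a_{t+1}\ge(1-O(\eta))a_t\ge d/2$. Since $Z_\tau\ge0$, (5) implies
$$b_u\le(1-\sigma+O(\eta))\,a_u\qquad(\tau\le u\le t+1). \tag{6}$$
In particular, $a_{t+1}=M_{t+1}$.

If no ant is told `overload` about shift $b$ in round $t+1$, then every revising member ends up on shift $a$, so $a_{t+1}\ge a_t>h$. Otherwise (4) gives $b_t\ge d_--O(\eta a_t)$, and (6) yields
$$a_{t+1}\ge(1-O(\eta))\,a_t\ge(1-O(\eta))\frac{d_-}{1-\sigma}>h .$$
The last step holds because $d_--(1-\sigma)h\ge\gamma d/8$. This completes the induction.

For $t\ge\tau$, the upper bound on $Z_t$ in (5) is the second alternative of (1). The last assertion follows from (1) and $A_t\le2M_t$. ∎

*Proof of Claim 4.3.* Let $s$ be the last round in $[2,t]$ in which some ant holding the task has `lack` among its two answers. Let $s=1$ if there is no such round. In rounds $s+1,\dots,t$ nobody joins and every revising member quits. So both shifts satisfy $S_u^\pi=(1-\eta)S_{u-1}^\pi+\xi_u^\pi$, and
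$$m_t\le(1-\eta)^{t-s}m_s+O(e_t). \tag{7}$$

If $s=1$, then $m_s\le A_1$. If $s\ge2$, there is a shift that receives no recruits in round $s$ and about which some ant is told `lack`. This is clear if nobody joins. If somebody joins, that ant is told `lack` about both shifts, and only one shift receives recruits. By (4) and Claim 4.2,
$$m_s\le d_++N_{s-1}+N_s\le d_++O\big(\eta(m_s+G_s+d)\big).$$
Thus $m_s\le d_++O(\eta d+G_s)$.

Insert this in (7), and use $(1-\eta)^{t-s}G_s\le G_t$ and $e_t=O(\eta(m_t+G_t+d))$. This gives the bound on $m_t$. The bound on $M_t$ follows from (1), because $\sigma\le9/64$ implies $d_+/(1-\sigma)\le(1+3.8\gamma)d$.

Finally, $\sum_tE_t\le(A_1+M_\tau)/\eta$, where the second term is absent if the task never locks. If $\tau=1$, then $M_\tau\le A_1$. If $\tau>1$, then $G_{\tau-1}=0$, so the bound on $M_{\tau-1}$ gives $A_{\tau-1}=O(d+A_1)$. Hence $M_\tau\le A_{\tau-1}+Q_{\tau-1}=O(A_1+d+n/k)$. ∎

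*Proof of Claim 4.4.* For $t\le t_0$ we have $\Gamma_t=d$, and there is nothing to prove. Let $t>t_0$. Let $s$ be the last round in $(t_0,t]$ in which some ant holding the task is told `overload` about both shifts. Let $s=t_0$ if there is no such round.

Nobody quits in rounds $s+1,\dots,t$. So $A_u$ is non-decreasing on $[s,t]$, and $e_s\le e_t$. If $s>t_0$, then (4) gives
$$m_s\ge d_--N_{s-1}-N_s\ge d_--O(e_t). \tag{8}$$
In either case, $A_u\ge d_--O(e_t)$ on $[s,t]$.

Let $X$ be $S^0$ or $S^1$, with $\kappa=1-\sigma$, or let $X$ be $(S^0+S^1)/2$, with $\kappa=1-\sigma/2$. A member that revises after round $s$ becomes a full-timer with probability at least $1-\sigma$, and a half-timer otherwise. Its expected new contribution to $X$ is therefore at least $\kappa$. Joins only increase $X$. Hence
$$X_u\ge(1-\eta)X_{u-1}+\eta\kappa A_{u-1}+\xi_u ,$$
where $\xi_u$ is $\xi_u^0$, $\xi_u^1$ or their average. By Claim 4.1(b),
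$$X_t\ge(1-\eta)^{t-s}X_s+\big(1-(1-\eta)^{t-s}\big)\kappa d_--O(e_t).$$
Using (8) if $s>t_0$, and $X_s\ge0$ if $s=t_0$, we get $X_t\ge\kappa d_--\Gamma_t-O(e_t)$. ∎

*Proof of Claim 4.5.* Suppose that $A_t<d_-$ for $1\le t\le T$, where $T\ge3$. In rounds $3,\dots,T$, both answers of every ant holding the task are `lack`. So nobody quits, and every idle ant holding the task joins. Thus $\sum_{u=2}^{T-1}Q_u<d$, and Claim 4.1(c) gives $\sum_{u=2}^{T-1}I_u\le4kd$.

A team has at most $m_u$ full-timers. Let $\bar E_u$ be the sum of $E_u$ over all tasks. Claim 4.3 and $D\le n/2$ give
$$I_u+H_u\ge0.4n-O(\bar E_u),\qquad\sum_u\bar E_u=O(n/\eta).$$
Combining this with Claim 4.1(d),
$$0.4\,\eta n(T-2)-O(n)\le\eta\sum_{u=2}^{T-1}(I_u+H_u)\le8kd+0.2\,\eta n(T-2)+2n .$$
Hence $T=O((1+kd/n)/\eta)$. ∎

*Proof of Theorem 3.1.* Let $\omega_t=\eta d+E_t+\Gamma_t$. By Claim 4.3, $e_t=O(\omega_t)$. Claims 4.3 and 4.4 give the following bounds, each up to an additive $O(\omega_t)$:
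$$(1-3.25\gamma)d\le m_t\le M_t\le(1+3.8\gamma)d, \tag{9}$$
$$-4.25\gamma d\le M_t+m_t-2d\le4.8\gamma d .$$
Up to the same error, $M_t-m_t\le4.4\gamma d$. If $M_t\le h$, this follows from the lower bound in (9). Otherwise it follows from (1), since $\sigma(1+3.8\gamma)d\le2.8\gamma d$.

By (3),
$$|\Delta_{t-1}|+|\Delta_t|\le|M_t-d|+|m_t-d|+N_t=\max\{|M_t+m_t-2d|,\;M_t-m_t\}+N_t .$$
For large $c_1$, the right side is at most $5\gamma d+O(E_t+\Gamma_t)$.

By Claims 4.3 and 4.5,
$$\sum_t(E_t+\Gamma_t)=O\!\left(\frac{A_1+d+n/k+kd^2/n}{\eta}\right).$$
Summed over the tasks, this is $O((n+kd_{\max})/\eta)$. We now sum the previous inequality over times and tasks, and pay at most $2n$ for each of the first and last rounds. This gives
$$R(T)\le2.5\gamma DT+O\big((n+kd_{\max})/\gamma\big)\qquad\text{for all }T\le n^4 .$$
Lemma D.2 yields the first assertion.

For the second assertion, restart the analysis at the beginning of the given interval. We have $E_t+\Gamma_t\le\eta d$ outside $t_0+O(\log n/\eta)$ rounds. In all other rounds, (9) gives $|\Delta_t|\le4\gamma d$. Claim 4.5 bounds $t_0$. ∎

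## B Missing Proofs of Section 5 and Proof of Theorem 3.2

*Proof of Claim 5.1.* In a given phase, let $N$ be the number of members that are not candidates. The load in the trial is within $\delta(N+d)$ of $\theta N$.

(a) If a member leaves, this load is at least $d_-$. Since $\theta d_+\le(1-2\gamma)d$, this forces $N>d_+$. All $N$ of these members remain.

(b) If the core has size $C$ and somebody is told `lack`, then $\theta^2C-\delta(C+d)\le d_+$. As $\gamma\le1/16$, this gives $C\le1.61d+O(\delta d)\le1.7d$.

(c) Suppose a candidate is promoted in phase $p$. Then the trial load is at most $d_+$, so $N\le d_+/\theta+O(\delta d)$. The number of temps that are not candidates is at most $N$ and at least $3V_p/4-\delta(V_p+d)$. Hence $V_p=O(d)$, and the number of candidates is at most a third of the number of other temps, plus $O(\delta d)$. This has two consequences. First,
$$A_p\le\tfrac43N+O(\delta d)\le1.75d+O(\delta d)\le1.8d. \tag{10}$$
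Second, the core after the trial has size at most $N+O(\delta d)\le K$, where $K=(1+1.5\gamma)d/\theta$.

A core of size at most $K$ produces an audit load of at most $(1-1.5\gamma)d+O(\delta d)<d_-$, so nobody is demoted from it. The core grows only by promotions. After the first promotion it therefore has size at most $K$ forever. So every demotion precedes the first promotion, which proves (c).

(d) Suppose $A_p>1.8d$. By (10), no candidate is promoted, so all candidates leave. By (b), $V_p\ge A_p-1.7d\ge d/10$. So at least $V_p/5\ge(A_p-1.8d)/5$ members leave. The number of ants that make an attempt is therefore at least
$$n-\sum_jA_p^{(j)}+\frac15\sum_j\max\{A_p^{(j)}-1.8d^{(j)},0\}\ge\frac{n-1.8D}5\ge\frac n{50}.\qquad∎$$

*Proof of Claim 5.2.* Call a task *open* in phase $p$ if $A_p\le d_+$. Only open tasks appear in the sets $\Lambda$. By Claim 5.1(a), the open phases of a task form an initial segment, and nobody leaves its team during them.

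Call a weight on a task *early* if it is placed before the last open phase of that task among $1,\dots,P$. At most $d_+$ ants join the task in those earlier phases. By concentration, its early weight is at most $2d_++d\le4d$. So the total early weight is at most $2n$.

All remaining weight on a task is placed in its last open phase. We split it into three parts.

- The first attempts of the ants carry total weight at most $n$.
- Resets place weight at most $1/k$ per ant on each task in that phase, so at most $n$ in total.
- In any other attempt, $J$ does not grow and $q$ drops by a factor of at most $\rho$. The weight on a task is thus at most $\rho$ times the weight placed on it by the same ant's previous attempt. That weight is early, so this part is at most $2\rho n$.

The total weight is $O(\rho n)$, and hence so is the number of joins.

Now fix a task $j$. By Claim 5.1(a), the phases with $A_p<d_-$ form an initial segment $1,\dots,P'$. In these phases $j\in\Lambda$ for every ant. After a reset, $j$ belongs to $J$ and stays there, so each ant resets at most once.

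Consider an attempt in these phases that is neither an ant's first nor a reset. Let $q$ be the old value and $J'$ the new set. The previous attempt ensured $|J|\le q$, so $q$ does not increase. There are two cases.

- If $|J'|<q/\rho$, then $q>\rho$, the new value is $\lceil q/\rho\rceil$, and $\lceil\log_\rho q\rceil$ drops by one. Since $k\le\rho^\rho$, this happens to an ant at most $\rho$ times before its reset and at most $\rho$ times after it.
- If $|J'|\ge q/\rho$, then the ant's previous attempt placed weight at least $1/\rho$ on the tasks of $J'$. These tasks are still open, so that weight is early. The whole colony therefore makes at most $2\rho n$ such attempts.

By Claim 5.1(d), $P'n/50\le(2+2\rho)n+2\rho n$. Hence $P'\le250\rho$. ∎

*Proof of Claim 5.3.* Let $X$ members be marked in after the audit, and let $U=A_p-X$. They all worked in the audit and were told `lack`, so $X\le d_+$.

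Every other member is now a temp, or is a core member that rested and was told `lack`. By Claim 5.1(b), there are at most $1.7(1-\theta^2)d+O(\delta d)=O(\gamma d)$ members of the second kind. Thus $U=O(\gamma d+V_p)$.

We have $d_--U\le X\le A_p\le d_++U$. The loads in steps 1 and 2 lie in $[X,A_p]$. No member marked in is a candidate, so the load in step 3 lies in $[X-O(\gamma d),A_p]$. The first three steps therefore cost $O(\gamma d+U)$.

Two invariants hold during tuning:

- at most $d_+$ members are marked in;
- at least $d_-$ members are not marked out.

They hold at the start, the second by Claim 5.1(a). New in-marks occur only when the load is at most $d_+$, and all members that are then marked in have worked in that step. New out-marks occur only when the load is at least $d_-$, and no member that worked in that step is marked out. So both invariants persist.

Consequently, in a step with $u$ undecided members, the load lies in $[d_--u,\,d_++u]$. If it lies in $[d_-,d_+]$, the step costs at most $\gamma d$. Otherwise the step costs at most $\gamma d+u$, all members receive the same answer, and $u$ drops by at least $u/2-\delta(u+d)\ge u/3-\delta d$. The number of undecided members starts at no more than $U$ and never increases. So the sum of $u$ over the steps of the second kind is at most $3(U+\ell\delta d)$. ∎

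*Proof of Theorem 3.2.* In phase $p$, at least $V_p/5-\delta d$ temps become candidates and so cease to be temps. New temps arise only from demotions and joins. By Claim 5.1(c),
$$\sum_{p\le P}V_p\le5\big(A_1+\text{number of joins to the task}+\delta dP\big).$$
By Claim 5.2, the sum of this over all tasks is $O(\rho n+\delta DP)$.

A phase with $A_p<d_-$ costs the task at most $\ell d$. By Claim 5.2, such phases cost at most $250\rho\ell D$ in total. With Claim 5.3,
$$R(P\ell)\le\big(1+O(1/\ell)+O(\delta/\gamma)\big)\gamma D\cdot P\ell+O(\rho\ell n).$$
For large $c_2$, the first factor is at most $1+\varepsilon$. Incomplete phases at either end cost $O(\ell n)$. Lemma D.2 completes the proof. ∎

*Proof of Corollary 3.3.* Run Bisect with parameter $\gamma'=\varepsilon\gamma/2$ and precision $1$. Hold each of its rounds for $r$ real rounds, where $r$ is the least odd integer with $r\ge5/\varepsilon$, and use the majority of the $r$ answers.

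Since $e^{\lambda\gamma d}\ge n^8-1$, an answer about a deficit with $|\Delta|\ge\gamma'd$ is wrong with probability at most $(n^8-1)^{-\varepsilon/2}$. The majority is then wrong with probability at most $2^r(n^8-1)^{-\varepsilon r/4}\le n^{-8}$ for large $n$. This is the only property of sigmoid noise used in Theorem 3.2. That theorem gives regret $O(\rho n)+(2\gamma'D+1)t'$ over $t'$ simulated rounds. Multiplying by $r$, and paying $O(rn)$ for incomplete blocks, gives the claim. ∎

## C Proof of Theorem 3.4

We hide one large task among many smaller ones. Let $\beta=64T^2$ and $b_i=n\beta^i/(16Tk)$ for $0\le i\le T$. Then $b_T\le n/16$.

Give each task $j$ an independent level $L_j\in\{0,\dots,T-1\}$, with $\Pr[L_j\ge i]=\beta^{-i}$. Let $\mathcal D$ be the instance with demands $b_{L_j}$. Let $\mathcal D_j$ be the same instance with the demand of task $j$ replaced by $n/4$. Run the algorithm with the same coins on all these instances.

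For $1\le t\le T$, let $\mathcal E_{j,t}$ be the event that, on $\mathcal D_j$, time $t$ is the first time with $W_t^{(j)}\ge b_t$. This event is independent of $L_j$.

Suppose $\mathcal E_{j,t}$ holds and $L_j\ge t-1$. Before time $t$, the load of task $j$ on $\mathcal D_j$ is below $b_{t-1}$, and hence below its demand in both instances. The executions on $\mathcal D$ and $\mathcal D_j$ therefore receive the same answers through round $t$. So $W_t^{(j)}\ge b_t$ on $\mathcal D$ as well. At most $n/b_t$ tasks can have such a load on $\mathcal D$. Taking expectations,
$$\sum_j\beta^{-(t-1)}\Pr[\mathcal E_{j,t}]\le\frac n{b_t},\qquad\text{that is,}\qquad\frac1k\sum_j\Pr[\mathcal E_{j,t}]\le\frac{16T}\beta=\frac1{4T}.$$
Hence some task $j$ satisfies $\Pr[\bigcup_t\mathcal E_{j,t}]\le1/4$.

The expected total demand of $\mathcal D$ is at most $k\sum_{i<T}\beta^{-i}b_i=n/16$. By Markov's inequality, it exceeds $n/4$ with probability at most $1/4$.

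So with probability at least $1/2$, the instance $\mathcal D_j$ has total demand at most $n/2$, and task $j$ has deficit at least $n/4-n/16$ at all times $1,\dots,T$. Averaging over the levels gives a fixed instance with the stated properties. ∎

## D Auxiliary Tools

The first lemma is a standard form of Freedman's inequality [6].

**Lemma D.1.** *Let $Y_1,\dots,Y_r$ be martingale differences with $|Y_i|\le1$ and conditional variances $v_i$. Fix $\nu\in(0,1]$ and let $x=20\ln n$. With probability at least $1-2n^{-20}$,*
$$\Big|\sum_iY_i\Big|\le\nu\sum_iv_i+x/\nu .$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp(\pm\nu\sum Y_i-\nu^2\sum v_i)$ are supermartingales. Apply Markov's inequality to each. ∎

The second lemma follows the interval argument of [4].

**Lemma D.2.** *Consider an algorithm with no clock, or with a clock of period at most $n$. Suppose that, from every configuration and against every adversary that gives valid feedback, with probability $1-O(n^{-2})$ we have $R(T)\le B+\alpha T$ for all $T\le n^4$, where $B=O(n^3)$. Then, in both noise models and for every fixed $t$, w.h.p. $R(t)\le B+(\alpha+1)t$.*

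*Proof.* Under sigmoid noise, replacing every invalid answer by the correct one defines an adversary that gives valid feedback. Over $n^4$ rounds, a replacement occurs with probability at most $n^4\cdot nk\cdot n^{-8}\le n^{-2}$. So the hypothesis holds in both models.

Cut time into intervals whose common length lies in $[n^4/2,n^4]$ and is a multiple of the period, if there is one. Given the past, each interval violates the bound with probability $O(n^{-2})$. The expected regret in violating intervals up to time $t$ is therefore $O(t/n)$. By Markov's inequality, it is at most $t/2$ w.h.p. The other intervals cost at most $\alpha t+B(1+2t/n^4)\le\alpha t+B+t/2$ for large $n$. ∎

Assumptions 2.1 imply $k\le n$ and $1/(\varepsilon\gamma)\le\sqrt n$, with $\varepsilon=1$ for Algorithm Shift. So the conditions on $B$ and on the period hold in both applications.
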